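# Geometry of Regularized Dirichlet Likelihood with an Arbitrary Prior: Uniqueness Theorem, Hidden Convexity, and Nested Active Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-regularized Dirichlet likelihood is a nonconvex objective used in Evidential Deep Learning (EDL). For the uniform prior, Ozerov, Bogomolov and Kushnikov showed that each of its stationary points has a threshold form, and they proposed enumerating faces to find the best one. We prove that there is only one. **Main contributions:** (1) for every Dirichlet prior, label distribution and regularization weight, the problem has exactly one KKT point, and it is a nondegenerate global minimum; (2) for the uniform prior the objective is strictly convex in logarithmic coordinates, and for six or more classes we determine all priors with this property; (3) the active sets are nested along the whole regularization path; (4) a single bisection replaces face enumeration; (5) an explicit evidence ceiling holds for every prior. The uniqueness proof combines a mass-balance identity with a concavity property of the trigamma function.

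**Keywords:** Evidential deep learning; Dirichlet distribution; Constrained optimization; Hidden convexity; Trigamma function; Regularization path

## 1 Introduction

An evidential classifier (Sensoy et al. 2018) outputs a Dirichlet distribution $\mathrm{Dir}(\alpha)$ over class probabilities. The vector $\alpha$ is obtained by adding nonnegative **evidence** to a prior vector $\beta$. For a label distribution $\eta$ on $K$ classes and a weight $\lambda>0$, we study

$$L(\alpha)=\ln S-\sum_{k=1}^K\eta_k\ln\alpha_k+\lambda\,\mathrm{KL}\big(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\beta)\big)\to\min,\qquad \alpha_k\ge\beta_k, \tag{1}$$

where $S=\sum_k\alpha_k$. The classical choice is $\beta=\mathbf 1$. Other priors appear in Chen et al. (2024) and Carlotti et al. (2026).

**Research Gap.** The statistical limitations of EDL are well documented (Bengs et al. 2022; Jürgens et al. 2024). If the logarithms in (1) are replaced by digamma functions, the minimizer is $\beta+\eta/\lambda$ (Shen et al. 2024; Carlotti et al. 2026). Hayta et al. (2026) bound the difference between the two data terms at large evidence. These results do not determine the stationary points of (1).

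The closest work is Ozerov et al. (2026), which treats $\beta=\mathbf 1$. Its Main Structural Theorem states that, at any stationary point, the classes receiving evidence are those whose $\eta_k$ exceeds a threshold depending on that point. It does not say how many stationary points exist, or which are minima. The authors prove that $L$ is nonconvex and give a face-enumeration algorithm, with a global optimality theorem for almost all $\eta$. Their genericity argument addresses singular reduced Hessians but does not exclude indefinite ones. They leave the classification of the degenerate cases open, and they suggest nonuniform priors as a way to remove the ceiling on the evidence.

**Main Contributions.**

1. **Structural Theorem with Uniqueness** (Section 2.4). For all $K\ge2$, $\beta$, $\eta$ and $\lambda$, problem (1) has exactly one KKT point. Its reduced Hessian has a positive lower bound independent of $\eta$, so the set of degenerate cases is empty. Both statements are new already for $\beta=\mathbf 1$.
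2. **Hidden Convexity** (Section 2.5). For $\beta=\mathbf 1$, the objective is strictly convex in $\ln\alpha$. For $K\ge6$ we give a necessary and sufficient condition on $\beta$ for this convexity. Uniqueness persists when the condition fails.
3. **Nested Active Sets** (Section 3). The threshold increases strictly with $\lambda$, between explicit limits.
4. **Certified Algorithm** (Section 4). One scalar bisection finds the global minimum.
5. **Evidence Ceiling for Every Prior** (Section 5). We bound the optimal $S$ explicitly. If $\eta$ has full support, the bound stays finite as $\lambda\to0$ and is exact in that limit.

The threshold formulation and the diagonal-plus-rank-one form of the Hessian come from Ozerov et al. (2026). We rederive them for general $\beta$ and rely on none of that paper's theorems.

**Significance for the Machine Learning Community.** Problem (1) assigns a single Dirichlet distribution to each soft label. Any solver whose iterates are bounded and accumulate only at KKT points converges to it, from any initialization.

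## 2 Mathematical Model and Structural Theorem

### 2.1 Problem Formulation

Throughout, $K\ge2$, $\beta\in(0,\infty)^K$, $\lambda>0$, and $\eta$ is any probability vector. Zeros and ties in $\eta$ are allowed. Write $x_+=\max(x,0)$ and

$$B=\sum_k\beta_k,\quad n_k=\alpha_k-\beta_k,\quad n=S-B,\quad p_k=\frac{\alpha_k}{S},\quad r_k=\frac{\eta_k}{\beta_k},\quad r=\min_k r_k .$$

The **active set** is $\mathcal A=\{k:n_k>0\}$.

**Proposition 1 (Coercivity).** *$L(\alpha)\to\infty$ as $S\to\infty$ in the feasible set. Hence (1) has a global minimizer.*

*Proof.* The data term $-\sum_k\eta_k\ln p_k$ is nonnegative. Any feasible sequence with $S\to\infty$ has a subsequence along which the mean $p$ converges to some $\bar p$. The coordinate variances of $P=\mathrm{Dir}(\alpha)$ are at most $1/(S+1)$, so $P(U)\to1$ for every ball $U$ centered at $\bar p$. With $\Pi=\mathrm{Dir}(\beta)$, the log-sum inequality gives

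$$\mathrm{KL}(P\|\Pi)\ge P(U)\ln\frac1{\Pi(U)}-\ln2 .$$

Since $\Pi$ has no atoms, $\Pi(U)$ can be made arbitrarily small. Thus $L$ is unbounded along every such sequence. Existence of a minimizer follows by continuity. □

### 2.2 Exact Gradient and KKT Conditions

Let $\psi$ be the digamma function, and put

$$u(x)=x\psi'(x),\qquad W(x)=x^2\psi'(x).$$

Proposition 3 below shows that $u>1$, $u'<0$ and $W'>0$. The following quantities are therefore positive at every feasible point:

$$\begin{aligned}\delta_k&=u(\alpha_k)-u(S),\\ d_k&=u(\alpha_k)+n_ku'(\alpha_k)=W'(\alpha_k)-\beta_ku'(\alpha_k),\\ d_0&=u(S)+nu'(S)=W'(S)-Bu'(S).\end{aligned}$$

By Appendix A, the gradient and Hessian of $L$ are

$$\partial_kL=\theta(S)-h_k,\qquad \theta(S)=\frac{1-\lambda nu(S)}{S},\qquad h_k=\frac{\eta_k-\lambda n_ku(\alpha_k)}{\alpha_k}, \tag{2}$$

$$H=\operatorname{diag}\Big(\frac{h_k+\lambda d_k}{\alpha_k}\Big)-\frac{\theta(S)+\lambda d_0}{S}\,\mathbf 1\mathbf 1^T. \tag{3}$$

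Thus a feasible $\alpha$ is a KKT point with **threshold** $t=\theta(S)$ exactly when

$$tS+\lambda nu(S)=1, \tag{4}$$

$$t\alpha_k+\lambda n_ku(\alpha_k)\ge\eta_k\quad\text{for all }k,\text{ with equality for }k\in\mathcal A. \tag{5}$$

At such a point, let $I$ be the set of indices where (5) is strict, let $J\supseteq\mathcal A$ be its complement, and put $B_I=\sum_{k\in I}\beta_k$.

**Lemma 2 (Mass Balance).** *Every KKT point satisfies*

$$tB_I-\sum_{k\in I}\eta_k=\lambda\sum_kn_k\delta_k . \tag{6}$$

*If $\alpha\neq\beta$, then $I\ne\emptyset$ and $t>r$. If $\alpha=\beta$, then $\eta=\beta/B$ and $t=r=1/B$. In both cases $t>0$ and $J=\{k:r_k\ge t\}\neq\emptyset$.*

*Proof.* The slacks in (5) sum to the left side of (6), because $n_k=0$ on $I$. They also sum to $tS+\lambda\sum_kn_ku(\alpha_k)-1$, which equals the right side by (4).

If $\alpha\ne\beta$, the right side is positive. Then some $k$ lies in $I$, and $t>r_k\ge r\ge0$. Also $J\supseteq\mathcal A\ne\emptyset$. If $\alpha=\beta$, then $t=1/B$ and all slacks vanish, so $\eta=\beta/B$ and $J$ contains every class. Finally, since $t>0$, inequality (5) is strict exactly when $t\beta_k>\eta_k$. □

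### 2.3 Analytical Monotonicity and Concavity Properties

Define

$$w(x)=W(x)-x,\qquad N(x)=-x^2w'(x),\qquad M(x)=-x^2u'(x)=w(x)+\frac{N(x)}x .$$

Parts (a) and (b) of the next proposition are of a standard kind; see Qi (2020) for related functions. Part (c) is the property that yields uniqueness.

**Proposition 3 (Trigamma Properties).** *On $(0,\infty)$:*

*(a) $W'>0$, $W''>0$, $u>1$, $u'<0$, $u(0+)=\infty$, and $\frac12<w(x)<\frac12+\frac1{6x}$.*

*(b) $M$ decreases strictly to $\frac12$, and $N$ is positive and increases strictly to $\frac16$.*

*(c) The function $F(\xi)=W(\sqrt\xi)^2$ is concave.*

*Proof.* **Step 1. Integral representation.** We use the classical formula $\psi'(x)=\int_0^\infty e^{-xs}g(s)\,ds$, where $g(s)=s/(1-e^{-s})$. With $v=s/2$ we have $g=v+v\coth v$, so

$$\mu(s):=g''(s)=\frac{v\cosh v-\sinh v}{2\sinh^3v}>0,\qquad \frac{d\mu}{dv}=\frac{3\sinh s-s(\cosh s+2)}{4\sinh^4v}.$$

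The last numerator equals $\sum_{j\ge1}(2-2j)s^{2j+1}/(2j+1)!<0$. Hence $\mu$ decreases strictly from $\mu(0)=\frac16$.

We have $g(0)=1$ and $g'(0)=\frac12$, and $g(s)-s$ decays exponentially together with its derivatives. Integration by parts gives

$$w(x)=\frac12+\int_0^\infty e^{-xs}\mu(s)\,ds,\qquad \int_0^\infty\mu(s)\,ds=\frac12,\qquad\int_0^\infty s\mu(s)\,ds=1. \tag{7}$$

**Step 2. Parts (a) and (b).** By (7), $w$ is strictly decreasing, has $w''>0$, and satisfies the stated bounds. Moreover $W'(x)=\int_0^\infty s(1-e^{-xs})\mu(s)\,ds>0$ and $u=1+w/x$. This proves (a).

Next, $N(x)=\int_0^\infty se^{-s}\mu(s/x)\,ds$, which increases strictly to $\frac16$. Finally, $M'=-xw''<0$ and $M=w+N/x\to\frac12$.

**Step 3. Part (c).** Put $V(x)=1+x+e^{-x}$. By (7),

$$W(x)=\int_0^\infty V(xs)\mu(s)\,ds .$$

The function $f(\xi)=V(\sqrt\xi)^2$ satisfies

$$f'(x^2)=\frac{V(x)V'(x)}x=\frac{1-e^{-2x}}x+1-e^{-x}.$$

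The derivative of the right side with respect to $x$ is

$$-\frac{e^{-2x}}{x^2}\big(e^{2x}-1-2x-x^2e^x\big)=-\frac{e^{-2x}}{x^2}\sum_{j\ge2}\frac{2^j-j(j-1)}{j!}\,x^j<0 .$$

So $f$ is concave. Now

$$F(\xi)=\int_0^\infty\!\!\int_0^\infty\sqrt{f(s_1^2\xi)\,f(s_2^2\xi)}\;\mu(s_1)\mu(s_2)\,ds_1\,ds_2 .$$

The geometric mean of two positive concave functions is concave, so $F$ is concave. □

**Lemma 4 (Two-Point Inequality).** *For $0<x<S$ and $y,z\ge0$,*

$$\big(W'(x)-u(S)\big)z^2+\big(u(x)-W'(S)\big)y^2+\frac{W(S)}{S-x}(z-y)_+^2\ge0 .$$

*Proof.* Let $X=W(x)$, $Y=W(S)$ and $b=(Y^2-X^2)/(S^2-x^2)$. Since $W$ increases and $u$ decreases, $Y>X$ and $X/x>Y/S$. Hence $b<Y^2/S^2<XY/(xS)$, and $R:=XY-bxS$ is positive.

Concavity of $F$ gives $F'(x^2)\ge b\ge F'(S^2)$, that is, $W'(x)\ge bx/X$ and $W'(S)\le bS/Y$. Therefore

$$W'(x)-u(S)\ge-\frac{R}{SX},\qquad u(x)-W'(S)\ge\frac{R}{xY}. \tag{8}$$

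Substituting the definitions of $R$ and $b$ gives

$$SXY-xY^2-(S-x)R=\frac{x(Y-X)(SX-xY)}{S+x}>0 .$$

Dividing by $RY$, we obtain $\frac{xY}R+\frac{S-x}Y<\frac{SX}R$. By the Cauchy–Schwarz inequality,

$$z^2\le\big(y+(z-y)_+\big)^2\le\frac{SX}{R}\Big(\frac R{xY}\,y^2+\frac Y{S-x}(z-y)_+^2\Big).$$

Multiply by $R/(SX)$ and apply (8). □

For $z\in\mathbb R^K$, define the weighted mean and sum of squares

$$y=\sum_kp_kz_k,\qquad Q=\sum_k\alpha_k(z_k-y)^2=\sum_k\alpha_kz_k^2-Sy^2. \tag{9}$$

**Lemma 5 (One-Sided Variance Bound).** *For every $z\in\mathbb R^K$,*

$$Q\ge\sum_k\frac{\alpha_kS}{S-\alpha_k}(z_k-y)_+^2 .$$

*Proof.* Let $s_k=z_k-y$ and $T=\{k:s_k>0\}$. We may assume $T\ne\emptyset$. Since $\sum_k\alpha_ks_k=0$, the complement of $T$ is nonempty, and Cauchy–Schwarz gives

$$\sum_{k\notin T}\alpha_ks_k^2\ge\frac{\big(\sum_{k\in T}\alpha_ks_k\big)^2}{\sum_{k\notin T}\alpha_k}\ge\sum_{k\in T}\frac{\alpha_k^2s_k^2}{S-\alpha_k}.$$

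Add $\sum_{k\in T}\alpha_ks_k^2$ to both sides. □

**Remark 1 (Related Techniques).** Levin and Reeds (1977) used Laplace transforms to prove unimodality of a different objective, the compound multinomial likelihood. Le Brigant et al. (2020) derive geometric properties of the Dirichlet family from convexity properties of $1/\psi'$. A splitting of a Dirichlet quadratic form into a diagonal part and a variance, similar to the one used below, appears in the numerical work of Yang et al. (2026).

### 2.4 Second-Order Conditions and the Self-Consistency Function

Ozerov et al. (2026, Theorem 5) reduce the second-order sufficient condition (SOSC) to a scalar inequality, which their algorithm tests at each candidate. In the notation below, that inequality is $\sum_{k\in\mathcal A}p_k\rho_k<1$. We show that it always holds.

**Theorem 6 (Every KKT Point Satisfies SOSC).** *At any KKT point, the principal submatrix $H_J$ of the Hessian satisfies*

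$$H_J\succeq\lambda\operatorname{diag}\big(\beta_k\delta_k/\alpha_k^2\big)_{k\in J}\succ0. \tag{10}$$

*Consequently, the ratios $\rho_k=(t+\lambda d_0)/(t+\lambda d_k)$ satisfy*

$$\sum_{k\in J}p_k\rho_k<1. \tag{11}$$

*Proof.* Let $\tau=t/\lambda>0$. Take $z\in\mathbb R^K$ vanishing on $I$, put $v_k=\alpha_kz_k$, and define $y$ and $Q$ by (9). Since $h_k=t$ on $J$, formula (3) gives

$$\lambda^{-1}v^THv=\sum_k\alpha_k(\tau+d_k)z_k^2-S(\tau+d_0)y^2. \tag{12}$$

We must show that this is at least $\sum_k\beta_k\delta_kz_k^2$. Replacing each $z_k$ by $|z_k|$ cannot increase (12), so we may assume $z\ge0$.

Insert the definitions of $d_k$ and $d_0$, and write $\alpha_k\delta_k=\beta_k\delta_k+n_k\delta_k$. Then (12) becomes

$$\sum_k\beta_k\delta_kz_k^2+\tau Q+u(S)Q+\sum_kn_k\Big[\big(\delta_k+\alpha_ku'(\alpha_k)\big)z_k^2-Su'(S)y^2\Big].$$

We bound the two multiples of $Q$ separately. As $z$ vanishes on $I$, we have $Q\ge B_Iy^2$, so (6) gives

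$$\tau Q\ge\sum_kn_k\delta_ky^2 .$$

Lemma 5 and $\alpha_k\ge n_k$ give

$$u(S)Q\ge\sum_kn_k\frac{W(S)}{S-\alpha_k}(z_k-y)_+^2 .$$

Also $\delta_k+\alpha_ku'(\alpha_k)=W'(\alpha_k)-u(S)$ and $\delta_k-Su'(S)=u(\alpha_k)-W'(S)$. After these substitutions, the coefficient of $n_k$ is exactly the expression in Lemma 4 with $x=\alpha_k$ and $z=z_k$. It is nonnegative, which proves (10).

For (11), choose $z_k=\rho_k$ on $J$. Then $y=\sum_{k\in J}p_k\rho_k$, and (12) equals $S(\tau+d_0)y(1-y)$. This is positive by (10), so $y<1$. □

Fix $t\ge0$. On $(0,\infty)$, the map

$$x\mapsto tx+\lambda(x-\beta_k)u(x)=tx+\lambda\big(W(x)-\beta_ku(x)\big)$$

has positive derivative and range $\mathbb R$. It therefore takes the value $\eta_k$ at a unique point $x_k(t)$, which depends smoothly on $(t,\lambda)$. The difference $x_k(t)-\beta_k$ has the sign of $r_k-t$.

**Definition 1 (Global Self-Consistency Function).** For $t\ge0$, set $a_k(t)=\max\{\beta_k,x_k(t)\}$, $S(t)=\sum_ka_k(t)$, and

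$$G(t)=tS(t)+\lambda\big(S(t)-B\big)u\big(S(t)\big)-1 .$$

This one continuous function covers all faces of the feasible set.

**Theorem 7 (Main Structural Theorem).** *Let $K\ge2$, $\beta\in(0,\infty)^K$ and $\lambda>0$, and let $\eta$ be any probability vector.*

*(i) Problem (1) has exactly one KKT point $\alpha^*$, and it is the global minimizer.*

*(ii) $G$ has exactly one zero $\theta^*$. It lies in $(0,1/B]$, with $G<0$ on $[0,\theta^*)$ and $G>0$ on $(\theta^*,\infty)$. Moreover, $\alpha^*=a(\theta^*)$ and $\theta^*=\theta(S^*)$, where $S^*=\sum_k\alpha_k^*$.*

*(iii) For each class $k$,*

$$\alpha_k^*>\beta_k\iff \eta_k/\beta_k>\theta^*\iff G(\eta_k/\beta_k)>0 .$$

*Every class that minimizes $\eta_k/\beta_k$ is inactive.*

*(iv) At $\alpha^*$, every eigenvalue of $H_J$ is at least*

$$\frac{\lambda\min_k\beta_k(B-\beta_k)}{2(B+1/\lambda)^4}.$$

*Proof.* **1. Zeros and KKT points.** For $t\ge0$, a feasible $\alpha$ satisfies (5) exactly when $\alpha=a(t)$. Equation (4) then reads $G(t)=0$. By Lemma 2, the map $t\mapsto a(t)$ is a bijection from the zeros of $G$ onto the KKT points, and all zeros are positive. By (4), they are at most $1/B$. The minimizer from Proposition 1 is a KKT point, so a zero exists.

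**2. Direction of crossing.** Let $t$ be a zero and $\alpha=a(t)$. By implicit differentiation, each one-sided derivative of $a_k$ at $t$ is either $0$ or $-\alpha_k/(t+\lambda d_k)$. The second value occurs only for $k\in J$. By (11), both one-sided derivatives of $G$ satisfy

$$G'_\pm(t)=S+(t+\lambda d_0)S'_\pm(t)\ge S\Big(1-\sum_{k\in J}p_k\rho_k\Big)>0 .$$

**3. Uniqueness.** By Step 2, $G$ is positive just to the right of each zero and negative just to its left. Suppose a zero $t_1$ were followed by another, and let $t_2$ be the first one after it. Then $G>0$ on $(t_1,t_2)$, which contradicts the sign to the left of $t_2$. So the zero is unique, and continuity gives the stated signs. This proves (i) and (ii).

**4. Active set.** The equivalences in (iii) follow from (ii) and Definition 1. The last assertion of (iii) holds because $\theta^*\ge r$ by Lemma 2.

**5. Uniform bound.** Since $\theta^*>0$ and $u>1$, equation (4) gives $S^*<B+1/\lambda$. Since $-u'(x)>1/(2x^2)$,

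$$\delta_k\ge\frac{S^*-\alpha_k^*}{2\alpha_k^*S^*}\ge\frac{B-\beta_k}{2(S^*)^2}.$$

Substituting into (10) proves (iv). □

**Remark 2 (Degenerate and Dense Cases).** The set $J$ includes classes lying exactly at the threshold, so (iv) also holds where the active set changes. The degenerate strata left open by Ozerov et al. (2026) are therefore empty. By (iii), the case of $K$ active classes, considered in their Theorem 11, never occurs.

### 2.5 Global Convexity Analysis in Logarithmic Coordinates

Let $\ell(\zeta)=L(e^{\zeta_1},\dots,e^{\zeta_K})$ on the convex set $\{\zeta:\zeta_k\ge\ln\beta_k\}$. The data term is convex in these coordinates, as Jürgens et al. (2024) observe. The behavior of the KL term depends on the condition

$$\min_k\beta_k\ge\tfrac13\qquad\text{and}\qquad\sum_k\sqrt{3\beta_k-1}\ge\sqrt{3B-1}. \tag{13}$$

**Theorem 8 (Hidden Convexity).**

*(a) If $\ell$ is convex for some $\eta$ and $\lambda$, then (13) holds.*

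*(b) Suppose (13) holds. Suppose also that either $B\ge7/3$, or all $\beta_k$ are equal and $B\ge2$. Then $\nabla^2\ell\succ0$ on the whole domain, for all $\eta$ and $\lambda$.*

*(c) For $\beta=\mathbf 1$, the function $\ell$ is strictly convex for every $K\ge2$. For $K\ge6$, it is convex if and only if (13) holds. For $K\ge5$ and $\beta=b\mathbf 1$, it is convex if and only if $b\ge(K+1)/(3K)$.*

*Proof.* **Step 1. The Hessian.** With $v_k=\alpha_kz_k$, the chain rule gives $z^T\nabla^2\ell\,z=v^THv+\sum_k\alpha_k(\partial_kL)z_k^2$. By (2) and (3), this equals

$$\sum_k\alpha_k\big(\theta(S)+\lambda d_k\big)z_k^2-S\big(\theta(S)+\lambda d_0\big)y^2 .$$

Put

$$C_k=\beta_kM(\alpha_k)-N(\alpha_k),\qquad C_0=BM(S)-N(S),\qquad\kappa=S-nu(S).$$

Then $d_k=1+C_k/\alpha_k^2$, $d_0=1+C_0/S^2$ and $\theta(S)+\lambda=(1+\lambda\kappa)/S$. Hence

$$S\,z^T\nabla^2\ell\,z=Q+\lambda\Big[\kappa Q+\sum_k\frac{C_k}{p_k}z_k^2-C_0y^2\Big]. \tag{14}$$

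**Step 2. Necessity.** Take $z=\mathbf 1$, so that $y=1$ and $Q=0$. Fix a probability vector $p$ with positive entries, set $\alpha=Sp$, and let $S\to\infty$. By Proposition 3(b), convexity forces

$$\sum_k\frac{3\beta_k-1}{p_k}\ge3B-1 .$$

Letting a single $p_k$ tend to zero shows that $3\beta_k\ge1$. The infimum of the left side over $p$ is then $\big(\sum_k\sqrt{3\beta_k-1}\big)^2$. This proves (a).

**Step 3. Two estimates.** Assume the hypotheses of (b), and define

$$q_k=\frac{\sqrt{3\beta_k-1}}{\sum_j\sqrt{3\beta_j-1}},\qquad\nu=\frac{N(S)}{M(S)}\in\big(0,\tfrac13\big).$$

Proposition 3(b) gives $C_0=M(S)(B-\nu)>0$ and $C_k>M(S)(\beta_k-\nu)$. Using $\beta_k<B$ and then (13),

$$\frac{C_k}{C_0}>\frac{\beta_k-\nu}{B-\nu}\ge\frac{3\beta_k-1}{3B-1}\ge q_k^2. \tag{15}$$

Now write $w=w(S)$ and $\sigma=\kappa S/C_0$. We have $w<\frac12+\frac1{6B}<B$, and

$$\kappa S=S(B-w)+Bw>0,\qquad C_0=Bw-N(S)(1-B/S)\le Bw .$$

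Thus $\sigma-1\ge S(1/w-1/B)>0$. We claim that

$$(\sigma-1)p_k\ge\beta_k\Big(\frac1w-\frac1B\Big)\ge2q_k. \tag{16}$$

The first inequality follows from $Sp_k\ge\beta_k$. For the second, consider the two cases.

- If $B\ge7/3$, then $\frac1w-\frac1B\ge\frac74-\frac37>\frac54$. Also $\sqrt{3\beta_k-1}\le\frac32\beta_k$, so $2q_k\le3\beta_k/\sqrt6<\frac54\beta_k$.
- If the $\beta_k$ are equal and $B\ge2$, then $\frac1w-\frac1B\ge\frac{12}7-\frac12>1$, while $2q_k=2\beta_k/B\le\beta_k$.

**Step 4. Sufficiency.** Apply the polynomial identity

$$\big((\sigma+3)p-2q\big)(\sigma p^2+q^2)-(1+\sigma)^2p^3=(p-q)^2\big((\sigma-1)p-2q\big)$$

to each pair $(p_k,q_k)$. The right side is nonnegative by (16), so

$$\sum_k\frac{p_k^3}{\sigma p_k^2+q_k^2}\le\sum_k\frac{(\sigma+3)p_k-2q_k}{(1+\sigma)^2}=\frac1{1+\sigma}.$$

Cauchy–Schwarz then gives $(1+\sigma)y^2\le\sum_k(\sigma p_k+q_k^2/p_k)z_k^2$. The bracket in (14) equals

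$$C_0\Big[\sum_k\Big(\sigma p_k+\frac{C_k}{C_0p_k}\Big)z_k^2-(1+\sigma)y^2\Big],$$

which is positive for $z\ne0$ by (15). This proves (b).

**Step 5. Consequences.** By Cauchy–Schwarz, (13) implies $3B-1\le K(3B-K)$, that is, $B\ge(K+1)/3$. This lower bound is at least $7/3$ for $K\ge6$ and at least $2$ for $K\ge5$. For $\beta=b\mathbf 1$, condition (13) is equivalent to $b\ge(K+1)/(3K)$. The value $b=1$ satisfies it and has $B=K\ge2$. Now (c) follows from (a) and (b). □

## 3 Comparative Statics along the Regularization Path

We now fix $\eta$ and $\beta$ and vary $\lambda$. If $\eta=\beta/B$, then $\alpha^*=\beta$ for all $\lambda$. For the remaining case, define

$$G_\infty(t)=tB+\sum_k\frac{u(B)}{u(\beta_k)}(\eta_k-t\beta_k)_+-1 .$$

Since $u(B)<u(\beta_k)$, this piecewise linear function is strictly increasing and negative at $0$. Let $\theta_\infty$ be its zero.

**Theorem 9 (Nested Active Sets).** *Let $\eta\ne\beta/B$. Then $\lambda\mapsto\theta^*(\lambda)$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $(r,\theta_\infty)$. Each $\alpha_k^*$ is nonincreasing in $\lambda$, and $S^*$ is strictly decreasing. Class $k$ is:*

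- *never active, if $r_k=r$;*
- *always active, if $r_k\ge\theta_\infty$;*
- *otherwise active exactly for $\lambda<\lambda_k$, where $\theta^*(\lambda_k)=r_k$.*

*Proof.* In Steps 1 and 2 we work at the KKT point, and all sums run over $\mathcal A$. By Lemma 2, $\mathcal A\ne\emptyset$ and $B_I>0$. Put $\tau=t/\lambda$ and $m=-u'(S)>0$.

**Step 1. The bound $\rho_k\ge p_k$.** Since $M$ decreases, every $k\in\mathcal A$ satisfies

$$-u'(\alpha_k)\ge\frac m{p_k^2},\qquad\delta_k\ge M(S)\Big(\frac1{\alpha_k}-\frac1S\Big)=\frac{m(S-\alpha_k)}{p_k}\ge\frac{mB_I}{p_k}. \tag{17}$$

By (6), $\tau\ge m\sum_jn_j/p_j$. In particular $\tau\ge mn$. Since $1-p_k\ge p_j$ for $j\ne k$, we also have $(1-p_k)\tau\ge m(n-n_k)$.

Next, $p_ku(\alpha_k)=W(\alpha_k)/S\le u(S)$, so (17) gives $p_kd_k\le u(S)-mn_k$. Combining these bounds,

$$p_k(\tau+d_k)\le\tau+u(S)-mn=\tau+d_0 .$$

Thus $\rho_k\ge p_k$. Together with (11), this yields

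$$\sum_kp_k^2/\rho_k\le1,\qquad\sum_kp_k^2\rho_k<1. \tag{18}$$

**Step 2. The sign of $\partial_\lambda G$.** For fixed $t$, the set $\{k:r_k>t\}$ does not depend on $\lambda$, so $G$ is smooth in $\lambda$. On this set, $\partial_\lambda a_k=-n_ku(\alpha_k)/(t+\lambda d_k)$. Hence $\partial_\lambda G=nu(S)-\sum_k\rho_kn_ku(\alpha_k)$, and

$$\begin{aligned}-(\tau+d_0)\,\partial_\lambda G&=\sum_k\rho_kn_k\big[u(\alpha_k)(\tau+d_0)-u(S)(\tau+d_k)\big]\\&=\sum_k\rho_kn_k\big[(\tau-mn)\delta_k+u(S)\big(-n_ku'(\alpha_k)-mn\big)\big]\\&\ge m\,u(S)\Big[Z-n\sum_k\rho_kn_k\Big],\end{aligned}$$

where $Z=\sum_k\rho_kn_k^2/p_k^2>0$. By Cauchy–Schwarz and (18), $n^2\le Z$ and $(\sum_k\rho_kn_k)^2<Z$. So $\partial_\lambda G<0$ wherever $G=0$.

**Step 3. Monotonicity.** Fix $t=\theta^*(\lambda_1)$. The crossing argument from the proof of Theorem 7, applied in the variable $\lambda$, shows that $G(t;\lambda)<0$ for all $\lambda>\lambda_1$. By Theorem 7(ii), $\theta^*(\lambda)>t$.

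Continuity of $\theta^*$ follows from the same sign characterization and the continuity of $G$. Each $a_k(t;\lambda)$ is nonincreasing in both arguments, and strictly decreasing while it exceeds $\beta_k$. This gives the statements about $\alpha^*$ and $S^*$.

**Step 4. Limits.** Lemma 2 gives $\theta^*>r$. Fix $t>r$ and let $\lambda\to0$. Then $a_k(t)\to\max(\beta_k,\eta_k/t)$, so

$$G(t)\to\sum_{k=1}^K\max(t\beta_k,\eta_k)-1>0 .$$

Hence $\theta^*\to r$.

Now fix $t\ge0$ and let $\lambda\to\infty$. Then $a_k(t)\to\beta_k$ and $\lambda(a_k(t)-\beta_k)\to(\eta_k-t\beta_k)_+/u(\beta_k)$. So $G(t)\to G_\infty(t)$, and $\theta^*\to\theta_\infty$. The three cases follow from Theorem 7(iii). □

## 4 Algorithm: Threshold Bisection

Breakpoint search and multiplier bisection are standard tools for convex resource allocation (Patriksson and Strömberg 2015). Theorem 7 makes them valid for the nonconvex problem (1). Put

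$$\Lambda=\frac{B+1/\lambda}{\lambda\,W'(\min_k\beta_k)} .$$

**Algorithm 1** Threshold Bisection

**Require:** $\eta$, $\beta$, $\lambda$, and a tolerance $0<\varepsilon<\Lambda/B$.

1. Sort the ratios $r_k$. Find $\mathcal A=\{k:G(r_k)>0\}$ by binary search.
2. Set $t_-=0$ and $t_+=1/B$.
3. While $t_+-t_->\varepsilon/\Lambda$, evaluate $G$ at the midpoint. Move $t_-$ to the midpoint if the value is negative, and move $t_+$ there otherwise.
4. Return $\mathcal A$, $a(t_+)$ and $a(t_-)$.

**Proposition 10 (Certificate and Complexity).** *With exact evaluations of $G$, Algorithm 1 returns the optimal active set and an enclosure*

$$a(t_+)\le\alpha^*\le a(t_-),\qquad\|a(t_-)-a(t_+)\|_1\le\varepsilon .$$

*It uses at most $\lceil\log_2(K+1)\rceil+\lceil\log_2(\Lambda/(B\varepsilon))\rceil$ evaluations. Each evaluation solves at most $K$ monotone scalar equations.*

*Proof.* Theorem 7 justifies the binary search and the invariant $t_-<\theta^*\le t_+$. The enclosure follows because each $a_k$ is nonincreasing.

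For all $t\ge0$ we have $a_k(t)\le\beta_k+\eta_k/\lambda$ and $d_k\ge W'(\min_j\beta_j)$. So $\sum_k|a_k'(t)|\le\Lambda$ away from the finitely many breakpoints, which gives the error bound. Each evaluation halves the remaining search range, which gives the count. □

The method of Ozerov et al. (2026) searches for all roots on each of $K$ faces and then compares objective values. Algorithm 1 locates one sign change of one function.

## 5 Evidence Ceiling for an Arbitrary Prior

**Theorem 11 (Evidence Ceiling).** *For all $\beta$, $\eta$ and $\lambda$,*

$$S^*\le\frac{1+\lambda B}{\lambda+\min_k\eta_k/\beta_k}, \tag{19}$$

*with equality exactly when $\eta=\beta/B$. If $\eta$ has full support, both sides tend to $\max_k\beta_k/\eta_k$ as $\lambda\to0$.*

*Proof.* If $\eta=\beta/B$, both sides equal $B$. Otherwise $\theta^*>r$ by Lemma 2. Since $u>1$, equation (4) gives $rS^*+\lambda(S^*-B)<1$, which is the strict form of (19).

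If $r>0$, then $S^*$ stays bounded as $\lambda\to0$, so (4) gives $\theta^*S^*\to1$. Theorem 9 gives $\theta^*\to r$. Hence $S^*\to1/r$. □

For $\beta=\mathbf 1$, the ceiling of Ozerov et al. (2026, Theorem 20) is equivalent to $\theta(S^*)>0$. Lemma 2 adds the bound $\theta(S^*)\ge\min_k\eta_k$ and extends both statements to every prior.

**Remark 3 (Comparison with the Digamma Objective).** The digamma minimizer $\beta+\eta/\lambda$ (Shen et al. 2024) activates every class in the support of $\eta$, and its total $B+1/\lambda$ diverges as $\lambda\to0$. For a label of full support, the minimizer of (1) always leaves a class inactive, and its total stays bounded.

## 6 Discussion and Conclusion

### Summary of Contributions

The threshold description of stationary points now becomes a complete description of the solution. For every Dirichlet prior there is one threshold and one KKT point, and that point is a nondegenerate global minimum. The threshold is the only zero of an explicit scalar function, and it moves monotonically with $\lambda$.

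### Broader Implications for Evidential Deep Learning

Spurious local minima cannot explain a solver's failure on (1), because none exist. A nonuniform prior reorders the classes through the ratios $\eta_k/\beta_k$, but the evidence added to any prior remains below $1/\lambda$.

### Limitations

The results concern the per-sample problem (1). They do not cover the training of network weights, or the variant in which the target class is removed from the KL term. For $K\le5$, Theorem 8 does not settle convexity for every prior that satisfies (13) with $B<7/3$. Theorems 7, 9 and 11 have no such restriction. Proposition 10 assumes exact scalar evaluations, and no numerical experiments are reported.

### Future Work

Two questions remain: (1) whether (13) is sufficient for convexity for every $K\ge2$; (2) whether uniqueness persists when the constraint $\alpha\ge\beta$ is relaxed to $\alpha>0$.

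## Appendix A Derivation of Gradient and Hessian

Up to a constant depending only on $\beta$, the KL term equals

$$\ln\Gamma(S)-\sum_k\ln\Gamma(\alpha_k)+\sum_kn_k\big(\psi(\alpha_k)-\psi(S)\big).$$

Its derivative with respect to $\alpha_k$ is $n_k\psi'(\alpha_k)-n\psi'(S)$, since the digamma terms cancel. Multiplying by $\lambda$ and adding $1/S-\eta_k/\alpha_k$ gives (2).

Differentiating $\alpha_kh_k=\eta_k-\lambda n_ku(\alpha_k)$ gives $h_k'=-(h_k+\lambda d_k)/\alpha_k$. Differentiating $S\theta(S)=1-\lambda nu(S)$ gives $\theta'=-(\theta+\lambda d_0)/S$. These two formulas yield (3).
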